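# A Short Proof of the Training Loss Bound for Online Model Updating with Analog Aggregation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The OMUAA algorithm of Wang, Liang, Dong, Boudreau, and Abou-Zeid trains a federated model over a noisy fading channel under long-term power limits. Their main theorem bounds its accumulated training loss. We give a short proof of this bound, for all step sizes and horizons, with no loss in any constant. The proof follows one potential, evaluated before the channel noise is added. Noise and benchmark motion then form a single displacement, and all of their terms come from one difference of two squares. The original statement needs one correction. It equates the expected loss of a model on a fresh batch with its expected loss on the batch that produced it. The two agree for full batches, and the original argument, like ours, bounds the first. For mini-batches, we show that the printed inequality can fail for the second, and that it holds once one constant is enlarged.**

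***Index Terms*—Federated learning, analog aggregation, virtual queue, potential function**

## I. Introduction

In over-the-air federated learning (FL), mobile devices transmit their local models at the same time, and the wireless channel adds them. The server receives a noisy average, and each device pays a power cost that depends on its model and its channel. Online Model Updating with Analog Aggregation (OMUAA) [1], [2] accounts for this cost by including a queue-weighted power penalty in each local update.

The main guarantee for OMUAA is the training loss bound of [1, Theorem 1]. Its proof begins with a Lyapunov drift lemma and a lemma on strongly convex minimization. It then splits a difference of squared distances into a telescoping part, a benchmark variation part, and a per-device remainder, which is split again into averaging and noise errors. Each piece is estimated and summed separately.

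We show that this decomposition can be avoided. Our contributions are the following.

- We prove the training loss bound in four displayed steps, with no auxiliary lemma (Theorem 1). The first step also gives the transmit power bound of [1] with smaller constants (Theorem 2).
- We determine which loss the bound controls. Theorem 1 concerns the expected loss on a fresh batch, which is what the argument in [1] estimates. The statement in [1] is printed with the loss on the batch just used. For full batches the two coincide. For mini-batches the printed version is false (Proposition 1), but it becomes true when its term $D^2\alpha/2$ is replaced by $13D^2\alpha/2$ (Theorem 3).

Section II reviews earlier work, and Section III fixes the model. Section IV contains the short proof. Section V treats the loss on the batch just used, and Section VI concludes.

## II. Related Work

### A. FL with Analog Aggregation

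The closest work is [1], to which the model, the algorithm, and the form of the bounds are due. Its conference version [2] uses full batches. The later analysis in [3] treats a related algorithm with delayed information. It keeps both the strong convexity lemma and the decomposition described above [3, Lemma 3].

### B. Online Convex Optimization and Lyapunov Optimization

Virtual queues, their quadratic drift, and comparison with a stationary policy come from Lyapunov optimization [4]. They are combined with gradient steps in [5], [6]. The regret bounds there pass through a drift lemma, strong convexity, and a drift-plus-penalty lemma, for a single learner without aggregation noise.

The ingredients of our proof are classical. The squared-distance recursion for a gradient step is the one used by Zinkevich [7]. Following a gradient step by a proximal step is standard in splitting methods, such as those of Bertsekas [8]. Squared primal and dual distances are added by Mahdavi, Jin, and Yang [9]. Computation errors and comparator motion enter the same tracking recursion in [10], for smooth strongly convex losses. Our contribution is an arrangement of these ideas that leaves no remainder terms to estimate.

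### C. Loss on Previously Used Samples

Koren *et al.* [11] showed that stochastic gradient descent can do worse on its training samples than on fresh ones. Proposition 1 is a small example of a similar effect, made differentiable by Nesterov's smoothing [12]. Theorem 3 uses a one-step form of the stability argument of [13].

## III. System Model and Problem Formulation

We use the setting of [1].

### A. Learning Objective

There are $N$ devices, with weights $w^n>0$ that sum to one. At iteration $t$, device $n$ draws a batch of its data, which defines a convex differentiable loss $f_t^n:\mathbb{R}^d\to\mathbb{R}$. The global batch loss and the mean training loss are

$$f_t(\mathbf{x})=\sum_{n=1}^N w^nf_t^n(\mathbf{x}),\qquad f(\mathbf{x})=\mathbb{E}\{f_t(\mathbf{x})\}.\tag{1}$$

### B. Over-the-Air Analog Aggregation

Each local model $\mathbf{x}_t^n$ lies in $\mathcal{X}=[-x_{\max},x_{\max}]^d$, whose points have Euclidean norm at most $R=\sqrt d\,x_{\max}$. The noiseless and the received global models are

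$$\mathbf{x}_t=\sum_{n=1}^Nw^n\mathbf{x}_t^n\in\mathcal{X},\qquad \hat{\mathbf{x}}_t=\mathbf{x}_t+\lambda_t\mathbf{n}_t,\tag{2}$$

where $\mathbf{n}_t$ is noise and $\lambda_t\in(0,\lambda_{\max}]$ is a power-scaling factor. Sending $\mathbf{x}$ exceeds the power budget $\bar P^n>0$ of device $n$ by

$$g_t^n(\mathbf{x})=\frac{(w^n)^2}{\lambda_t^2}\|\mathbf{b}_t^n\circ\mathbf{x}\|^2-\bar P^n,\tag{3}$$

where $\mathbf{b}_t^n$ inverts the channel and $\circ$ is the entry-wise product. This function is convex.

### C. Benchmark

The system state at iteration $t$ consists of the channels and the batches, and it determines $\lambda_t$. The states are identically distributed, and each is independent of all earlier iterations. Their distribution is otherwise arbitrary.

As in [1], the benchmark $\mathbf{x}_t^\star\in\mathcal{X}$ is an optimal stationary randomized policy for the noiseless problem. It is chosen from the current state and fresh randomness, and it satisfies

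$$\mathbb{E}\{f_t(\mathbf{x}_t^\star)\}=f^\star,\qquad \mathbb{E}\{g_t^n(\mathbf{x}_t^\star)\}\le0,\quad\forall n.\tag{4}$$

Our upper bounds hold for every stationary policy satisfying (4), whether or not it is optimal.

## IV. Online Model Updating with Analog Aggregation

### A. OMUAA Algorithm

Fix step sizes $\alpha,\gamma>0$. The algorithm starts from $\mathbf{x}_1^n=\hat{\mathbf{x}}_1=\mathbf{0}$ and $Q_1^n=0$, so we put $\mathbf{n}_1=\mathbf{0}$. For $t\ge2$, device $n$ computes

$$\mathbf{x}_t^n=\arg\min_{\mathbf{x}\in\mathcal{X}}\Big\{\langle\nabla f_t^n(\hat{\mathbf{x}}_{t-1}),\mathbf{x}-\hat{\mathbf{x}}_{t-1}\rangle+\frac{\|\mathbf{x}-\hat{\mathbf{x}}_{t-1}\|^2}{2\alpha}+\gamma Q_{t-1}^ng_t^n(\mathbf{x})\Big\},\tag{5}$$

$$Q_t^n=\max\{Q_{t-1}^n+g_t^n(\mathbf{x}_t^n),0\},\tag{6}$$

and the server broadcasts $\hat{\mathbf{x}}_t$. Both $\hat{\mathbf{x}}_{t-1}$ and $Q_{t-1}^n\ge0$ are determined before iteration $t$. Independence and (4) therefore give

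$$\mathbb{E}\{f_t(\hat{\mathbf{x}}_{t-1})\}=\mathbb{E}\{f(\hat{\mathbf{x}}_{t-1})\},\qquad\mathbb{E}\{Q_{t-1}^ng_t^n(\mathbf{x}_t^\star)\}\le0.\tag{7}$$

### B. Performance Bounds of OMUAA

We make the three assumptions of [1], each for all $n$ and $t$.

**Assumption 1.** $\|\nabla f_t^n(\mathbf{x})\|\le D$ on $\mathbb{R}^d$.

**Assumption 2.** $|g_t^n(\mathbf{x})|\le G$ on $\mathcal{X}$.

**Assumption 3.** $\|\mathbf{n}_t\|\le\rho$.

*1) Bound for the Accumulated Training Loss:* Let $\Lambda_T=\sum_{t=1}^T\mathbb{E}\{\lambda_t\}$, $\Lambda_{2,T}=\sum_{t=1}^T\mathbb{E}\{\lambda_t^2\}$, and $\Pi_T=\sum_{t=1}^T\mathbb{E}\{\|\mathbf{x}_t^\star-\mathbf{x}_{t+1}^\star\|\}$. The optimality gap in [1, Theorem 1] is

$$C_T=\frac{D^2\alpha}{2}+\frac{G^2\gamma}{2}+\frac{R^2+\rho^2\Lambda_{2,T}+4R\rho\Lambda_T}{2\alpha T}+\frac{(2R+\lambda_{\max}\rho)\Pi_T}{\alpha T}.\tag{8}$$

**Theorem 1.** For all $\alpha,\gamma>0$ and $T\ge1$, OMUAA satisfies

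$$\frac1T\sum_{t=1}^T\mathbb{E}\{f(\hat{\mathbf{x}}_t)\}\le f^\star+C_T.\tag{9}$$

*Proof:* We follow the potential $V_t=\|\mathbf{x}_t-\mathbf{x}_t^\star\|^2+\alpha\gamma\sum_nw^n(Q_t^n)^2$.

Fix $t\ge2$ and $n$. Write $Q=Q_{t-1}^n$ and $g=g_t^n$, and let $\mathbf{v}=\hat{\mathbf{x}}_{t-1}-\alpha\nabla f_t^n(\hat{\mathbf{x}}_{t-1})$ be the plain gradient step. At $\mathbf{x}_t^n$, the objective in (5) has gradient $(\mathbf{x}_t^n-\mathbf{v})/\alpha+\gamma Q\nabla g(\mathbf{x}_t^n)$. Convexity of $g$ and first-order optimality give, for every $\mathbf{x}\in\mathcal{X}$,

$$\alpha\gamma Q[g(\mathbf{x}_t^n)-g(\mathbf{x})]\le\alpha\gamma Q\langle\nabla g(\mathbf{x}_t^n),\mathbf{x}_t^n-\mathbf{x}\rangle\le\langle\mathbf{v}-\mathbf{x}_t^n,\mathbf{x}_t^n-\mathbf{x}\rangle.\tag{10}$$

Hence

$$\begin{aligned}
&\|\mathbf{x}_t^n-\mathbf{x}_t^\star\|^2+\alpha\gamma\big[(Q_t^n)^2-Q^2-G^2-2Qg(\mathbf{x}_t^\star)\big]\\
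&\quad\overset{(a)}{\le}\|\mathbf{x}_t^n-\mathbf{x}_t^\star\|^2+2\langle\mathbf{v}-\mathbf{x}_t^n,\mathbf{x}_t^n-\mathbf{x}_t^\star\rangle=\|\mathbf{v}-\mathbf{x}_t^\star\|^2-\|\mathbf{v}-\mathbf{x}_t^n\|^2\\
&\quad\overset{(b)}{\le}\|\hat{\mathbf{x}}_{t-1}-\mathbf{x}_t^\star\|^2-2\alpha[f_t^n(\hat{\mathbf{x}}_{t-1})-f_t^n(\mathbf{x}_t^\star)]+\alpha^2D^2.
\end{aligned}\tag{11}$$

Step $(a)$ uses $(Q_t^n)^2\le[Q+g(\mathbf{x}_t^n)]^2\le Q^2+2Qg(\mathbf{x}_t^n)+G^2$ and then (10). Step $(b)$ drops the last square, expands $\|\mathbf{v}-\mathbf{x}_t^\star\|^2$, and uses convexity of $f_t^n$ and Assumption 1.

For $s\ge1$, the distances $\|\hat{\mathbf{x}}_s-\mathbf{x}_{s+1}^\star\|$ and $\|\mathbf{x}_s-\mathbf{x}_s^\star\|$ differ by at most $\rho\lambda_s+\|\mathbf{x}_s^\star-\mathbf{x}_{s+1}^\star\|$, and their sum is at most $4R+\rho\lambda_s$. Multiplying gives

$$\|\hat{\mathbf{x}}_s-\mathbf{x}_{s+1}^\star\|^2-\|\mathbf{x}_s-\mathbf{x}_s^\star\|^2\le\delta_s\triangleq\big(\rho\lambda_s+\|\mathbf{x}_s^\star-\mathbf{x}_{s+1}^\star\|\big)(4R+\rho\lambda_s).\tag{12}$$

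Insert (12), with $s=t-1$, into (11), and average over the devices, using $\|\mathbf{x}_t-\mathbf{x}_t^\star\|^2\le\sum_nw^n\|\mathbf{x}_t^n-\mathbf{x}_t^\star\|^2$. Taking expectations with (4) and (7), we get

$$2\alpha\big[\mathbb{E}\{f(\hat{\mathbf{x}}_{t-1})\}-f^\star\big]\le\mathbb{E}\{V_{t-1}-V_t+\delta_{t-1}\}+\alpha^2D^2+\alpha\gamma G^2.\tag{13}$$

Sum over $t=2,\dots,T+1$ and divide by $2\alpha T$. This proves (9), because $V_1\le R^2$, $V_{T+1}\ge0$, and $\sum_{s=1}^T\mathbb{E}\{\delta_s\}\le\rho^2\Lambda_{2,T}+4R\rho\Lambda_T+(4R+\lambda_{\max}\rho)\Pi_T$. ■

**Remark 1** (Relation to the printed statement). With its last term taken in expectation, inequality (22) of [1] reads

$$\frac1T\sum_{t=1}^Ta_t\le f^\star+C_T+\frac{a_T-f^\star}{T}.\tag{14}$$

This is equivalent to $\sum_{t<T}(a_t-f^\star)\le TC_T$. For $a_t=\mathbb{E}\{f(\hat{\mathbf{x}}_t)\}$, it is trivial when $T=1$. Otherwise it follows from (9) at horizon $T-1$, since $TC_T$ increases with $T$. Thus the bound holds both with and without the last term.

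In [1], $a_t$ is written as $\mathbb{E}\{f_t(\hat{\mathbf{x}}_t)\}$, and it is equated with $\mathbb{E}\{f_{t+1}(\hat{\mathbf{x}}_t)\}=\mathbb{E}\{f(\hat{\mathbf{x}}_t)\}$ between (30) and (31) there. Whenever that equality holds, in particular for full batches, Theorem 1 gives the statement of [1] unchanged. For mini-batches it can fail, because $\hat{\mathbf{x}}_t$ depends on $f_t$. Section V covers this case.

**Remark 2** (What has been removed). The distance that telescopes in [1] is $\|\hat{\mathbf{x}}_t-\mathbf{x}_{t+1}^\star\|^2$. It is related to the local models through three auxiliary sequences, handled in (24), (29), (33), and (34) there. In our proof the average of the local inequalities lands directly on $V_t$, and the single product (12) produces every noise and variation term. It even halves the coefficient of $\lambda_{\max}\rho\Pi_T$ in (8). Measuring from $\mathbf{v}$ also replaces the cited strong convexity lemma and the cross-term estimate (27) of [1] by first-order optimality and the identity in (11).

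Substituting the parameters of [1] into (8) gives the following.

**Corollary 1.** If $\alpha=\gamma=\epsilon$, $\lambda_t=\epsilon^2$, and $T\ge1/\epsilon^2$, then

$$\frac1T\sum_{t=1}^T\mathbb{E}\{f(\hat{\mathbf{x}}_t)\}\le f^\star+\Big[\frac{D^2+G^2+R^2+\rho^2\epsilon^2}{2}+2R\rho+(2R+\rho\epsilon^2)\Pi_T\Big]\epsilon.$$

*2) Bound for the Long-Term Transmit Power:* Inequality (10) also controls the queues.

**Theorem 2.** For all $\alpha,\gamma>0$, $T\ge1$, and $n$, on every sample path,

$$\frac1T\sum_{t=1}^Tg_t^n(\mathbf{x}_t^n)\le\frac{G+K^n}{T},\qquad K^n=\frac{\alpha DR+\frac14(R+\lambda_{\max}\rho)^2}{\alpha\gamma\bar P^n}.\tag{15}$$

*Proof:* Taking $\mathbf{x}=\mathbf{0}$ in (10) gives

$$\alpha\gamma Q_{t-1}^n[g_t^n(\mathbf{x}_t^n)+\bar P^n]\le\alpha DR+\langle\hat{\mathbf{x}}_{t-1}-\mathbf{x}_t^n,\mathbf{x}_t^n\rangle\le\alpha DR+\tfrac14\|\hat{\mathbf{x}}_{t-1}\|^2\le\alpha\gamma\bar P^nK^n.$$

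The queue grows only if $g_t^n(\mathbf{x}_t^n)>0$, which forces $Q_{t-1}^n\le K^n$. It grows by at most $G$, so $Q_T^n\le K^n+G$. Finally, $g_1^n(\mathbf{0})<0$, and $g_t^n(\mathbf{x}_t^n)\le Q_t^n-Q_{t-1}^n$ for $t\ge2$. The sum in (15) is therefore at most $Q_T^n$. ■

This implies [1, Theorem 2], which has $\frac12$ in place of $\frac14$ and an additional term $G^2/(2\bar P^nT)$.

## V. Extension to the Loss on the Current Batch

We now consider $a_t=\mathbb{E}\{f_t(\hat{\mathbf{x}}_t)\}$ for mini-batches. Nothing in Section IV depends on this section.

### A. A Counterexample to the Printed Constant

A gradient step can overshoot and so raise the loss on its own batch.

**Proposition 1.** There is an instance satisfying Assumptions 1–3 in which (14), with $a_t=\mathbb{E}\{f_t(\hat{\mathbf{x}}_t)\}$, fails for all large $T$.

*Proof:* Take $N=1$, $d=2$, $x_{\max}=3$, $\alpha=\lambda_t=1$, $\mathbf{b}_t^1=(1,1)$, $\bar P^1=G=18$, $\mathbf{n}_t=\mathbf{0}$, and $\gamma=\rho=10^{-3}$. Then $-18\le g_t^1\le0$ on $\mathcal{X}$. The queue stays at zero, and (5) is a projected gradient step.

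Let $\mathcal{K}$ be the quadrilateral with vertices $(3,0)$, $(-2,2)$, $(-3,0)$, and $(-2,-1)$. Define

$$\varphi(\mathbf{z})=\max_{\mathbf{p}\in\mathcal{K}}\Big\{\langle\mathbf{p},\mathbf{z}\rangle-\frac{\|\mathbf{p}\|^2}{36}\Big\}.$$

This function is convex. The maximizer is unique, so $\varphi$ is differentiable and its gradient is that maximizer. We may thus take $D=3$. Since $\mathbf{0}$ is interior to $\mathcal{K}$, we have $\varphi(\mathbf{z})>\varphi(\mathbf{0})=0$ for $\mathbf{z}\ne\mathbf{0}$.

A vertex $\mathbf{p}$ is the maximizer if $\langle\mathbf{z},\mathbf{p}-\mathbf{p}'\rangle\ge\langle\mathbf{p},\mathbf{p}-\mathbf{p}'\rangle/18$ for each other vertex $\mathbf{p}'$. The right side is at most 1. The left side is at least 1 in every row of the following table.

| $\mathbf{z}$ | $\mathbf{p}=\nabla\varphi(\mathbf{z})$ | $\mathbf{z}-\nabla\varphi(\mathbf{z})$ |
|---|---|---|
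| $(2,0)$ | $(3,0)$ | $(-1,0)$ |
| $(-1,0)$ | $(-3,0)$ | $(2,0)$ |
| $(0,2)$ | $(-2,2)$ | $(2,0)$ |
| $(0,-1)$ | $(-2,-1)$ | $(2,0)$ |

In particular, $\varphi(2,0)=23/4$ and $\varphi(-1,0)=11/4$.

Put $\mathbf{z}=\mathbf{x}+(2,0)$. The dataset has two samples, with losses $\varphi(z_1,z_2)$ and $\varphi(z_2,z_1)$, and each batch is one uniformly chosen sample. Both losses vanish only at $\mathbf{x}=(-2,0)$, which is feasible. Hence $\mathbf{x}_t^\star=(-2,0)$, $f^\star=0$, and $\Pi_T=0$.

Let $\mathbf{e}_1,\mathbf{e}_2$ be the coordinate vectors. The iteration starts at $\mathbf{z}=2\mathbf{e}_1$ and stays in $\{2\mathbf{e}_1,2\mathbf{e}_2,-\mathbf{e}_1,-\mathbf{e}_2\}$. These states correspond to points of $\mathcal{X}$, so the projection has no effect. By the table and symmetry, sample $j$ sends $2\mathbf{e}_j$ to $-\mathbf{e}_j$, where its loss is $11/4$. It sends the other three states to $2\mathbf{e}_j$, where its loss is $23/4$.

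The probability $q_t$ of being in $\{-\mathbf{e}_1,-\mathbf{e}_2\}$ satisfies $q_t=(1-q_{t-1})/2$, so $q_t\to1/3$. For $t\ge2$ we have $a_t=23/4-3q_t$. The left side of (14) therefore tends to $4.75$, while the right side tends to

$$\frac92+162\gamma+\frac{\rho^2}{2}+6\sqrt2\,\rho<4.68.\qquad■$$

### B. A Corrected Bound

The square discarded in (11) pays for the change of batch, at the cost of one larger constant.

**Theorem 3.** For all $\alpha,\gamma>0$ and $T\ge1$,

$$\frac1T\sum_{t=1}^T\mathbb{E}\{f_t(\hat{\mathbf{x}}_t)\}\le f^\star+C_T+6D^2\alpha.\tag{16}$$

*Proof:* Let $r_t^n=\|\mathbf{v}-\mathbf{x}_t^n\|$, with $\mathbf{v}$ as in (11). Keeping its square in the proof of Theorem 1 gives

$$\sum_{t=1}^T\big[\mathbb{E}\{f(\hat{\mathbf{x}}_t)\}-f^\star\big]+\frac1{2\alpha}\sum_{t=2}^{T+1}\sum_{n=1}^Nw^n\mathbb{E}\{(r_t^n)^2\}\le TC_T.\tag{17}$$

For $t\ge2$, the function $f_t-f$ is $2D$-Lipschitz, and by (7) it has mean zero at $\hat{\mathbf{x}}_{t-1}$. Moreover, $\|\hat{\mathbf{x}}_t-\hat{\mathbf{x}}_{t-1}\|\le\sum_nw^nr_t^n+\alpha D+\rho\lambda_t$. Since $2Dr\le r^2/(2\alpha)+2D^2\alpha$,

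$$\mathbb{E}\{f_t(\hat{\mathbf{x}}_t)-f(\hat{\mathbf{x}}_t)\}\le\frac1{2\alpha}\sum_{n=1}^Nw^n\mathbb{E}\{(r_t^n)^2\}+4D^2\alpha+2D\rho\,\mathbb{E}\{\lambda_t\}.\tag{18}$$

For $t=1$, the left side of (18) is zero. Put $\eta=\rho\Lambda_T/T$. By (17) and (18), the left side of (16) is at most $f^\star+C_T+4D^2\alpha+2D\eta$. This proves (16) when $\eta\le\alpha D$.

When $\eta>\alpha D$, we instead use $f_t(\hat{\mathbf{x}}_t)-f_t(\mathbf{x}_t^\star)\le D(2R+\rho\lambda_t)$. The expected time average of the right side is

$$2RD+D\eta\le\frac{2R\eta}{\alpha}+\frac{D^2\alpha}{2}+\frac{\eta^2}{2\alpha}\le C_T,$$

where the last step uses $\eta^2\le\rho^2\Lambda_{2,T}/T$, by Jensen's inequality. ■

As in Remark 1, it follows that (14) holds for the loss on the current batch once $D^2\alpha/2$ is replaced by $13D^2\alpha/2$. The order of every term is unchanged. We do not claim that $13/2$ is the best constant.

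## VI. Conclusions

The training loss bound for OMUAA follows from first-order optimality, one potential, and a difference of two squares. The same optimality inequality bounds the long-term transmit power. The constants of [1] are valid for the mean training loss under any batch distribution, and so for the printed statement under full batches. For the loss on the mini-batch just used, the printed inequality can fail, and enlarging its first constant restores it.
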